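\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\An}{\mathrm{An}}
\newcommand{\De}{\mathrm{De}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Low-Dimensional Scalings\\ in Extreme Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kl\"uppelberg and Krali recover each squared coefficient of a standardized recursive max-linear model with known causal order from at most four scalings of maxima. These maxima involve up to all $d$ nodes. We ask what is lost if each maximum may involve only $r$ arbitrarily rescaled components. Although $r=2$ identifies the model, we show that for every fixed $r\ge2$ the worst-case amplification of errors in the scalings is superpolynomial in $d$. We also prove that it is at most $\exp\{O(\log^2d)\}$, and for pairs the two exponents agree up to a factor of order $\log\log d$. The lower bound comes from two models on the same graph with almost the same $r$-dimensional scalings, in which a given node owes at most $1\%$, respectively at least $99\%$, of its squared scaling to its own innovation. For Fr\'echet innovations, estimating this share takes superpolynomially many observations in the worst case if each reveals only $r$ components, whereas $O(d^2)$ complete observations suffice.
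\end{abstract}

\noindent{\em AMS 2020 Subject Classifications:} primary: 60G70, 62G32, 62H22; secondary: 06A07, 65F35

\noindent{\em Keywords:} condition number, directed acyclic graph, extreme value statistics, lower bound, recursive max-linear model, stable tail dependence function.

\section{Introduction}

A flood at a gauging station may be due to local rainfall or to water arriving from upstream. A large loss in one industry may begin there or be passed on by suppliers. Protective measures depend on how the risk divides between such sources. In a large network this division has to be inferred from few extreme events, and it is tempting to examine only a handful of sites at a time.

The recursive max-linear model of \citet{GK} describes the spread of extremes along a directed acyclic graph (DAG) with $d$ nodes. After standardization, the squared entry $a_{ij}^2$ of its coefficient matrix $A$ is the share of the tail risk at node $i$ that originates at node $j$. \citet{KK} find a causal order from scalings of maxima of the node variables, and then write every $a_{ij}^2$ as a signed sum of at most four squared scalings. Errors in the scalings are thus amplified by at most $4$, whatever the size of the network. Their maxima, however, run over as many as $d$ components, as do those in \citet{KK2}. In their data analysis \citet[Section~7.1]{KK} observe that this leaves few exceedances in some components. They pass to subvectors where possible, and to pairs when searching for initial nodes. We investigate how far such a reduction can be taken for the matrix $A$.

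Identifiability is no obstacle. \citet{GKO} compute $A$ recursively from a causal order and the tail dependence coefficients, and \citet{GKL} identify the coefficients from ratios of pairs of components. More recently, \citet{RB} recover standardized coefficients from the bivariate causal tail coefficients of \citet{Gn}, for which \citet{BK} provide limit theory and confidence graphs. These identification results do not say how the required accuracy depends on $d$.

We measure this by the condition number $\kappa_r(d)$: the best Lipschitz constant for recovering the squared coefficients, given a causal order, from \emph{all} squared scalings of maxima of at most $r$ components with weights in $[0,1]$. These scalings describe the $r$-dimensional extremal dependence completely, so the quantity is not tied to an algorithm. Put
\begin{equation}\label{Lr}
L_r(d)=\log d\,\Big(\frac{\log d}{\log\log d}\Big)^{1/(r-1)} .
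\end{equation}
Our main result is that for every fixed $r\ge2$ there is $c_r>0$ such that, for all large $d$,
\begin{equation}\label{main}
\exp\{c_rL_r(d)\}\;\le\;\kappa_r(d)\;\le\;9\,d^{\,5+3\log d}.
\end{equation}
Hence no fixed dimension gives even polynomial stability, and $\kappa_2(d)=\exp\{(\log d)^{2-o(1)}\}$. The lower bound holds also when the DAG is known, and the resulting error in a single coefficient is almost the largest possible. We know of no earlier superpolynomial lower bound for $\kappa_r(d)$, and of no earlier subexponential upper bound for $\kappa_2(d)$.

Several ideas come from other areas. The upper bound reduces the problem to the determinant argument by which \citet{W} and \citet{F} bound pivot growth in Gaussian elimination. \citet{SU} have shown that quasi-polynomial growth does occur there. This does not give our lower bound, since max-linear coefficients are non-negative and obey path inequalities, and since entire margins have to match. Our construction starts from layered partial orders with exponentially large M\"obius function \citep[cf.][]{Z} and produces approximate versions of the null designs of \citet{FP}. It uses the sets of \citet{B} to isolate a diagonal tensor, a device familiar from \citet{CW}. Related quasi-polynomial upper bounds are known for recovering sparse distributions from margins of logarithmic dimension \citep{WY}, and for inclusion--exclusion formulas \citep{Go}, where the accompanying lower bound is almost quadratic.

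Section~2 fixes the model and defines the condition number. Section~3 proves the upper bound. In Section~4 we construct signed weights on a DAG that cancel on all small sets of nodes, and in Section~5 we turn them into two max-linear models. Section~6 derives bounds on the sample size, and Section~7 concludes.

\section{Preliminaries}

\subsection{Graphs and notation}

For a node $i$ of a DAG $\mathcal D=(V,E)$, let $\pa(i)$ be its parents, and let $\An(i)$ and $\De(i)$ be its ancestors and descendants, both including $i$. We put $\De(T)=\bigcup_{i\in T}\De(i)$. A set $U\subseteq V$ is \emph{closed} if $\De(U)=U$. As in \citet{KK}, a DAG on $[d]=\{1,\dots,d\}$ is \emph{well-ordered} if parents have larger labels than their children.

We write $\bs e_i$ for the unit vectors, $\one_S$ for the indicator vector of $S$, and $\epsilon_U$ for the unit point mass at $U$. For a vector, or a signed or complex measure on a finite set, $\|\cdot\|$ is the sum of the absolute values of its entries. A maximum over the empty set is $0$, and $\log$ is the natural logarithm. Throughout, $d\ge2$.

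\subsection{Recursive max-linear models and their scalings}

Given positive weights $c_{ik}$, a recursive max-linear (ML) vector is defined by
\[
X_i=\bigvee_{k\in\pa(i)}c_{ik}X_k\vee c_{ii}Z_i,\qquad i\in[d].
\]
By \citet[Theorem~2.2]{GK}, $X_i=\bigvee_ka_{ik}Z_k$. Here $a_{ii}=c_{ii}$, and for $k\ne i$ the coefficient $a_{ik}$ is $c_{kk}$ times the largest product of edge weights along a path from $k$ to $i$. We work under the following conditions.

\medskip\noindent{\bf Assumptions:}
\begin{enumerate}
\item[(A1)] The innovations $Z_k$ are independent and atomfree with support $[0,\infty)$, and $z^2\PP(Z_k>z)\to1$ as $z\to\infty$.
\item[(A2)] The matrix $A=(a_{ik})$ is standardized: $\sum_ka_{ik}^2=1$ for all $i$.
\item[(A3)] The DAG is well-ordered, so that $A$ is upper triangular.
\end{enumerate}
Let $\mathcal A_d$ be the set of all $d\times d$ ML coefficient matrices satisfying (A2) and (A3). We abbreviate
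\[
b_{ik}=a_{ik}^2,\qquad \lambda_k=b_{kk},\qquad \gamma_{ik}=b_{ik}/\lambda_k .
\]
Joining a path from $k$ to $j$ with a path from $j$ to $i$ shows that
\begin{equation}\label{path}
b_{ik}\ge\gamma_{ij}b_{jk},\qquad i,j,k\in[d].
\end{equation}
Summation over $k$ gives $\gamma_{ij}\le1$.

The squared scaling of a random variable $M\ge0$ is $\sigma_M^2=\lim_{z\to\infty}z^2\PP(M>z)$. For $\bs x\in[0,\infty)^d$, the maximum $M_{\bs x}=\bigvee_i\sqrt{x_i}X_i$ is max-linear in the innovations, and its squared scaling is
\begin{equation}\label{ell}
\ell_A(\bs x)=\sum_{k=1}^d\bigvee_{i=1}^dx_ib_{ik}.
\end{equation}
This is the stable tail dependence function of $\bs X$. For \emph{Fr\'echet innovations}, by which we mean $\PP(Z_k\le z)=\exp(-z^{-2})$, we have
\begin{equation}\label{law}
\PP(M_{\bs x}\le z)=\exp\{-\ell_A(\bs x)z^{-2}\},\qquad z>0.
\end{equation}
In this case the values $\ell_A(\bs x)$ with $\supp\bs x\subseteq S$ determine the law of $\bs X_S=(X_i)_{i\in S}$. Formulas \eqref{ell} and \eqref{law} hold for max-linear vectors with any finite number of innovations, the sum running over all of them.

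\subsection{The condition number}

\begin{definition}
For $2\le r\le d$ and $A,A'\in\mathcal A_d$ let
\[
\Delta_r(A,A')=\max\big\{|\ell_A(\bs x)-\ell_{A'}(\bs x)|:\ \bs x\in[0,1]^d,\ |\supp\bs x|\le r\big\}.
\]
The \emph{condition number} $\kappa_r(d)$ is the smallest $\kappa$ such that
\[
\max_{i,k}|b_{ik}-b'_{ik}|\le\kappa\,\Delta_r(A,A')\qquad\text{for all }A,A'\in\mathcal A_d.
\]
\end{definition}

Clearly $\kappa_r(d)$ is non-increasing in $r$. Theorem~1 of \citet{KK} states that each $b_{ik}$ is a sum of at most four terms $\pm\ell_A(\one_S)$, with sets and signs that do not depend on $A$. For instance,
\begin{equation}\label{KKf}
b_{11}=\ell_A(\one_{\{1,\dots,d\}})-\ell_A(\one_{\{2,\dots,d\}}).
\end{equation}
Thus $\kappa_d(d)\le4$. A simple example shows that smaller maxima entail some loss.

\begin{example}\label{star}
Let $2,\dots,d$ be initial nodes with common child $1$, and let $b_{1k}=t\in(0,1/(d-1))$ for $k\ge2$. Then
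\[
b_{11}=1-(d-1)t,\qquad \ell_A(\bs x)=x_1+\sum_{k\ge2}(x_k-tx_1)_+ .
\]
Comparing two values of $t$ gives $\kappa_r(d)\ge(d-1)/(r-1)$. A bounded condition number therefore requires maxima over a positive fraction of all nodes.
\end{example}

\section{Recovering the ML Coefficient Matrix From Pairs}

We first show that bivariate scalings control the ratios $\gamma_{ij}$.

\begin{lemma}\label{ratio}
For $A,A'\in\mathcal A_d$ and $i,j\in[d]$,
\[
(\lambda_j\wedge\lambda_j')\,|\gamma_{ij}-\gamma'_{ij}|\le\Delta_2(A,A').
\]
\end{lemma}

\begin{proof}
We may assume that $i\ne j$ and $\gamma_{ij}<t:=\gamma'_{ij}\le1$. By \eqref{path} and (A2), $\ell_{A'}(\bs e_i+t\bs e_j)=1$, whereas
\[
\ell_A(\bs e_i+t\bs e_j)=1+\sum_k(tb_{jk}-b_{ik})_+\ge1+\lambda_j(t-\gamma_{ij}).\qedhere
\]
\end{proof}

It remains to control the diagonal. We use a variant of the argument of \citet{W} and \citet{F}, and include its proof.

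\begin{lemma}\label{pivot}
Let $G$ be a $d\times d$ upper triangular matrix with unit diagonal and entries in $[-1,1]$, and let $\delta\in\mathbb R^d$. If all entries of $G\operatorname{diag}(\delta)G^\top$ have absolute value at most $\beta$, then
\[
\max_k|\delta_k|\le d^{\frac32(1+\log d)}\beta .
\]
\end{lemma}

\begin{proof}
It suffices to treat $\beta>0$. Let $p_1\ge\dots\ge p_n$ be those $|\delta_k|$ that exceed $\beta$, assume $n\ge1$, and put $p_{n+1}=\beta$. For $m\le n$ let $I$ consist of the indices belonging to $p_1,\dots,p_m$. The matrix $G_{II}\operatorname{diag}(\delta_I)G_{II}^\top$ has determinant $\pm p_1\cdots p_m$. Its entries differ from the corresponding entries of $G\operatorname{diag}(\delta)G^\top$ by $\sum_{k\notin I}\delta_kG_{ik}G_{jk}$, so they are bounded by $\beta+(d-m)p_{m+1}\le dp_{m+1}$.

Write $s_m=m^{-1}\sum_{k\le m}\log p_k$ and $\Lambda=\frac32\log d$. Hadamard's inequality yields $s_m\le\Lambda+\log p_{m+1}$. Hence $s_n\le\Lambda+\log\beta$, and for $m<n$,
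\[
s_m-s_{m+1}=\frac{s_m-\log p_{m+1}}{m+1}\le\frac{\Lambda}{m+1}.
\]
Summing gives $\log p_1=s_1\le\log\beta+\Lambda(1+\log d)$.
\end{proof}

\begin{theorem}\label{upper}
For all $2\le r\le d$ we have $\kappa_r(d)\le9\,d^{\,5+3\log d}$.
\end{theorem}

\begin{proof}
It suffices to consider $r=2$. Let $A,A'\in\mathcal A_d$, and put $\varepsilon=\Delta_2(A,A')$, $\delta_k=\lambda_k-\lambda_k'$ and $M=\max_k|\delta_k|$. Define $g_{ik}=\gamma_{ik}$ if $\delta_k\ge0$ and $g_{ik}=\gamma'_{ik}$ otherwise. Then
\begin{equation}\label{lin}
|b_{ik}-\lambda_kg_{ik}|+|b'_{ik}-\lambda'_kg_{ik}|\le\varepsilon,
\end{equation}
because one term vanishes and Lemma~\ref{ratio} bounds the other.

For $t\in[0,1]$, the sum $\sum_k(b_{ik}\wedge tb_{jk})$ equals $1+t-\ell_A(\bs e_i+t\bs e_j)$ if $i\ne j$, and $t$ if $i=j$. It therefore changes by at most $\varepsilon$ when $A$ is replaced by $A'$. Consequently,
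\begin{equation}\label{minb}
\Big|\sum_k\delta_k(g_{ik}\wedge tg_{jk})\Big|\le(2d\varepsilon)\wedge(tdM),
\end{equation}
where the first bound follows from \eqref{lin} and the second from $g_{jk}\le1$.

For $u,v\ge0$, direct integration and the substitution $t\mapsto1/t$ show that
\[
4\sqrt{uv}=\int_0^\infty(u\wedge tv)\,t^{-3/2}\,\mathrm dt=\int_0^1\big\{(u\wedge tv)+(v\wedge tu)\big\}\,t^{-3/2}\,\mathrm dt .
\]
Integrating \eqref{minb} for $(i,j)$ and for $(j,i)$, we obtain
\[
\Big|\sum_k\delta_k\sqrt{g_{ik}g_{jk}}\Big|\le2d\sqrt{2\varepsilon M}.
\]
By (A3), Lemma~\ref{pivot} applies to $G=(\sqrt{g_{ik}})$. It gives $M\le d^{\frac32(1+\log d)}\,2d\sqrt{2\varepsilon M}$, that is, $M\le8d^{5+3\log d}\varepsilon$. Finally, $|b_{ik}-b'_{ik}|\le M+\varepsilon$ by \eqref{lin}.
\end{proof}

\section{Balanced Weights on a DAG}

For the lower bound we look for a large change in the weights of the innovations that is almost invisible to any $r$ nodes. An innovation at node $k$ reaches the closed set $\De(k)$. We allow additional weights on arbitrary closed sets, which may be thought of as hidden innovations, and ask for exact cancellation. The task is then to make the hidden part very small.

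\begin{definition}
A \emph{system} $P=(\mathcal D,\delta,\nu)$ consists of a DAG with a possibly empty node set $V$, a vector $\delta\in\mathbb R^V$, and a signed measure $\nu$ on the closed subsets of $V$. Its \emph{size} is $|V|+|\supp\nu|$. Its \emph{moments} are
\[
m_P(S)=\sum_{k:\,\De(k)\supseteq S}\delta_k+\sum_{U\supseteq S}\nu(U),\qquad S\subseteq V.
\]
The system is \emph{$r$-balanced} if $m_P(\emptyset)=1$ and $m_P(S)=0$ whenever $1\le|S|\le r$.
\end{definition}

An $r$-balanced system with $r\ge1$ has $\nu\ne0$. Otherwise the conditions for $|S|=1$ would force $\delta=0$, contradicting $m_P(\emptyset)=1$.

\begin{example}\label{layers}
Take layers $V_1,\dots,V_J$ of $D\ge3$ nodes each, with all edges from $V_{l+1}$ to $V_l$. Put $q=-1/(D-1)$, let $\delta_k=-q^l$ for $k\in V_l$, and let $\nu=q^J\epsilon_V$. Since $q^l-Dq^l=q^{l-1}$, the layers $V_{l+1},\dots,V_J$ and $\nu$ together have weight $q^l$ for $0\le l\le J$. Hence the system is $1$-balanced. It has size $DJ+1$, and
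\[
\|\delta\|\le D/(D-2),\qquad\|\nu\|\le2^{-J}.
\]
It is not $2$-balanced, because two distinct nodes of $V_l$ have moment $q^l$.
\end{example}

To pass from $r-1$ to $r$ we replace the hidden innovations by many copies of an $(r-1)$-balanced system. As in the example, each copy leaves some moments of order $r$ uncancelled. The point is that these defects can be repaired in all copies at once, at little more than the cost of repairing one.

We measure sizes by the increasing functions
\[
\psi_r(x)=x^{1-1/r}(\log x)^{1/r},\qquad x\ge3,\ r\ge1.
\]
Note that $\psi_1(x)=\log x$, that $\psi_r(x)\ge\sqrt x$ for $r\ge2$, and that $\psi_r(x)=o(x)$.

\subsection{Repairing many moments at once}

\begin{lemma}\label{share}
For every $r\ge2$ there is $C_r$ such that the following holds with $F_r(n)=\exp\{C_r\psi_{r-1}(\log n)\}$. Let $n\ge21$, and let $w_1,\dots,w_n$ be integers with $|w_\alpha|\le n$. Then there is a signed measure $\rho$ on the subsets of $[n]\times[r]$ with $|\supp\rho|\le nF_r(n)$ and $\|\rho\|\le nF_r(n)$ such that, for $|S|\le r$,
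\begin{equation}\label{rho}
\sum_{H\supseteq S}\rho(H)=
\begin{cases}w_\alpha&\text{if }S=\{\alpha\}\times[r]\text{ for some }\alpha,\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
(i) We first choose integers $p,D$ and maps $v_1,\dots,v_r:[n]\to\mathbb Z_p^D$ such that
\begin{equation}\label{diag}
v_1(\alpha_1)+\dots+v_r(\alpha_r)=0\quad\Longleftrightarrow\quad\alpha_1=\dots=\alpha_r .
\end{equation}
For $r=2$ take $p=2$, $D=\lceil\log_2n\rceil$, and any injection $v_1=v_2$. Then $p^D\le2n$.

For $r\ge3$ we follow \citet{B}. Let $h=\lceil\sqrt{\log_2n}\,\rceil$, $q=2^h$, $D=h+4$ and $p=rq$. The squared Euclidean norm takes at most $Dq^2$ values on $\{0,\dots,q-1\}^D$. Since $q^{D-2}/D\ge n4^h/(h+4)\ge n$, this grid contains distinct points $z_1,\dots,z_n$ of equal norm. Put $v_j(\alpha)=z_\alpha$ for $j<r$ and $v_r(\alpha)=-(r-1)z_\alpha$. Each coordinate of the sum in \eqref{diag} has absolute value less than $p$, so the sum vanishes modulo $p$ only if $z_{\alpha_r}$ is the mean of $z_{\alpha_1},\dots,z_{\alpha_{r-1}}$. Strict convexity of the Euclidean ball now gives \eqref{diag}. Both $p$ and $p^D/n$ are at most $\exp\{O(\sqrt{\log n})\}$, with a constant depending on $r$.

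(ii) Let $\zeta=\exp(2\pi\mathrm i/p)$. For $t\in\mathbb Z_p^D$ define functions on $[n]$ by
\[
f_{t,1}(\alpha)=w_\alpha\zeta^{\langle t,v_1(\alpha)\rangle},\qquad f_{t,j}(\alpha)=\zeta^{\langle t,v_j(\alpha)\rangle},\quad j\ge2.
\]
For $j\ge2$, the function $f_{t,j}$ is a combination of $p$ indicator functions with coefficients of modulus one. For $j=1$ we also split according to the sign and the binary digits of $w_\alpha$. This uses at most $2p(1+\log_2n)$ indicators, whose coefficients have total modulus at most $4pn$.

Place these coefficients as masses on the corresponding subsets of $[n]$, and add a mass at $\emptyset$ that makes the total zero. We obtain complex measures $\rho_{t,j}$ with
\[
\sum_H\rho_{t,j}(H)=0,\qquad\sum_{H\ni\alpha}\rho_{t,j}(H)=f_{t,j}(\alpha).
\]

(iii) Identify subsets of $[n]\times[r]$ with $r$-tuples of subsets of $[n]$, and set
\[
\rho=\operatorname{Re}\Big(p^{-D}\sum_t\rho_{t,1}\otimes\dots\otimes\rho_{t,r}\Big).
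\]
For each product measure, the sum over $H\supseteq S$ factorizes. It vanishes if $S$ misses one of the sets $[n]\times\{j\}$. Otherwise $|S|\le r$ implies $S=\{(\alpha_1,1),\dots,(\alpha_r,r)\}$, and averaging $\prod_jf_{t,j}(\alpha_j)$ over $t$ gives \eqref{rho} by \eqref{diag}. Finally,
\[
|\supp\rho|\le p^D\{2p(1+\log_2n)+1\}(p+1)^{r-1},\qquad\|\rho\|\le8pn(2p)^{r-1}.
\]
By (i), both are at most $nF_r(n)$ for a suitable $C_r$.
\end{proof}

\subsection{Reducing the hidden weight}

\begin{lemma}\label{step}
Let $r\ge2$ and $N\ge11$ be integers. Let $P=(\mathcal D,\delta,\nu)$ be $r$-balanced of size at most $N$. Let $Q=(\mathcal D^Q,\delta^Q,\nu^Q)$ be $(r-1)$-balanced of size at most $s$, with $\|\delta^Q\|\le2$ and $\|\nu^Q\|\le1/N$. If $K\ge8s^rF_r(2N)$, then there is an $r$-balanced system $(\mathcal D',\delta',\nu')$ of size at most $KN$ with
\[
\|\nu'\|\le\frac KN\,\|\nu\|,\qquad\|\delta'\|\le\|\delta\|+\|\delta^Q\|\,\|\nu\|.
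\]
\end{lemma}

\begin{proof}
(i) \emph{Splitting.} Put $\tau=\|\nu\|/N^2$, and round each $\nu(U)/\tau$ towards zero to an integer $n_U$. Split $n_U$ into $\lceil|n_U|/N\rceil$ integers of the same sign and of absolute value at most $N$. As $\sum_U|n_U|\le N^2$ and $|\supp\nu|\le N$, there are at most $2N$ pieces. Adding zero pieces if necessary, we can write
\[
\nu=\nu_0+\tau\sum_{\alpha=1}^{2N}w_\alpha\epsilon_{U_\alpha}
\]
with closed sets $U_\alpha$ and integers $|w_\alpha|\le N$, where
\[
\tau\sum_\alpha|w_\alpha|\le\|\nu\|,\qquad\|\nu_0\|\le\|\nu\|/N,\qquad\supp\nu_0\subseteq\supp\nu .
\]

(ii) \emph{Substitution.} Let $V$ be the node set of $\mathcal D$. For each $\alpha$ add a disjoint copy of $\mathcal D^Q$, with edges from all its nodes to all nodes of $U_\alpha$. This defines a DAG $\mathcal D'$. We denote the copies of a node $k$ and of a set $T$ by $k^\alpha$ and $T^\alpha$. Nodes of $V$ keep their descendants, and the descendants of $k^\alpha$ are $\De(k)^\alpha\cup U_\alpha$. Let $\delta'=\delta$ on $V$, and put
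\[
\delta'_{k^\alpha}=\tau w_\alpha\delta^Q_k,\qquad
\tilde\nu=\nu_0+\tau\sum_\alpha w_\alpha\sum_U\nu^Q(U)\,\epsilon_{U^\alpha\cup U_\alpha}.
\]
The bound on $\|\delta'\|$ follows, and $\|\tilde\nu\|\le2\|\nu\|/N$.

Let $\tilde m$ denote the moments of the system $(\mathcal D',\delta',\tilde\nu)$, and let $|S|\le r$. If $S\subseteq V$, then $\tilde m(S)=m_P(S)$, because $m_Q(\emptyset)=1$. If $S$ meets two copies, then $\tilde m(S)=0$. If $S$ meets only copy $\alpha$, in the non-empty set $T^\alpha$, then
\[
\tilde m(S)=\tau w_\alpha\,m_Q(T)\,\one\{S\cap V\subseteq U_\alpha\}.
\]
Let $\mathcal T$ be the family of $r$-sets $T$ with $m_Q(T)\ne0$. Since $Q$ is $(r-1)$-balanced, the only moments that can violate $r$-balance are
\begin{equation}\label{defect}
\tilde m(T^\alpha)=\tau w_\alpha m_Q(T),\qquad T\in\mathcal T,\ \alpha\in[2N].
\end{equation}

(iii) \emph{Repair.} Fix $T=\{k_1,\dots,k_r\}\in\mathcal T$. No node $i\in T$ is a descendant of another node of $T$. Otherwise a closed set would contain $T$ as soon as it contains $T\setminus\{i\}$, and $m_Q(T)=m_Q(T\setminus\{i\})=0$. It follows that all proper descendants of nodes in $\De(T)$ lie in $\De(T)\setminus T$. Hence, for every $H\subseteq[2N]\times[r]$, the set
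\[
\Phi_T(H)=V\cup\bigcup_\alpha(\De(T)\setminus T)^\alpha\cup\{k_j^\alpha:(\alpha,j)\in H\}
\]
is closed in $\mathcal D'$. Let $\rho$ be the measure of Lemma~\ref{share} for $w_1,\dots,w_{2N}$, and let $\rho_T$ be its image under $\Phi_T$.

Consider $\sum_{U\supseteq S}\rho_T(U)$ for $|S|\le r$. This sum is zero unless $S\subseteq V\cup\bigcup_\alpha\De(T)^\alpha$. In that case it equals the left-hand side of \eqref{rho} for the set $\{(\alpha,j):k_j^\alpha\in S\}$. As $|S|\le r$, the sum is therefore $w_\alpha$ if $S=T^\alpha$, and zero for all other $S$, including $S=\emptyset$. By \eqref{defect}, the measure
\[
\nu'=\tilde\nu-\tau\sum_{T\in\mathcal T}m_Q(T)\rho_T
\]
makes $(\mathcal D',\delta',\nu')$ an $r$-balanced system.

(iv) \emph{Bounds.} We have $|\mathcal T|\le s^r$ and $|m_Q(T)|\le3$, so
\[
\|\nu'\|\le\frac{2\|\nu\|}N+\frac{\|\nu\|}{N^2}\cdot3s^r\cdot2NF_r(2N)\le\frac KN\|\nu\|.
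\]
The size is at most $N+2Ns+2Ns^rF_r(2N)\le KN$.
\end{proof}

We shall have $K=N^{o(1)}$. One step thus reduces the hidden weight by a factor of almost $N$ while hardly increasing $\log N$, and this allows an unbounded number of steps at polynomial size.

\begin{proposition}\label{bal}
For every $r\ge1$ and $\theta\in(0,1]$ there is $C$ such that, for all sufficiently large $x$, some $r$-balanced system of size at most $\exp\{C\psi_r(x)\}$ satisfies
\[
\|\delta\|\le1+\theta,\qquad\|\nu\|\le e^{-x}.
\]
\end{proposition}

\begin{proof}
We use induction on $r$. For $r=1$ take Example~\ref{layers} with $D/(D-2)\le1+\theta$ and $J=\lceil x/\log2\rceil$.

Let $r\ge2$ and let $y$ be large. All constants below depend only on $r$ and $\theta$. The induction hypothesis provides an $(r-1)$-balanced system $Q$ of size $s\le\exp\{C_0\psi_{r-1}(3y)\}$ with $\|\delta^Q\|\le1+\theta/2$ and $\|\nu^Q\|\le e^{-3y}$. Put
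\[
K=\lceil8s^rF_r(2e^{3y})\rceil,\qquad J=\lfloor y/\log K\rfloor,\qquad N_t=\lceil e^y\rceil K^t .
\]
For some constant $C'$ and large $y$ we have $\log K\le C'\psi_{r-1}(y)\le y/2$. Moreover, $e^y\le N_t\le e^{3y}$ for $0\le t\le J$.

The system with no nodes and $\nu=\epsilon_\emptyset$ is $r$-balanced. Starting from it, apply Lemma~\ref{step} successively with $N=N_0,\dots,N_{J-1}$, always with the same $Q$. Each step multiplies $\|\nu\|$ by at most $K/N_t\le e^{-y/2}$. The final system has size at most $e^{3y}$ and, for large $y$,
\[
\|\delta\|\le\frac{1+\theta/2}{1-e^{-y/2}}\le1+\theta,
\]
\[
\log\frac1{\|\nu\|}\ge\frac{Jy}2\ge\frac{y^2}{4C'\psi_{r-1}(y)}=\frac1{4C'}\Big(\frac{y^r}{\log y}\Big)^{1/(r-1)}.
\]
Now choose $y=C''\psi_r(x)$ with $C''=\max(1,4C')$. For large $x$ we have $y\le x$, so $y^r/\log y\ge(C'')^rx^{r-1}$. Hence $\log(1/\|\nu\|)\ge x$, and $C=3C''$ is as required.
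\end{proof}

\section{Two Networks With Almost the Same Margins}

We now distribute the positive and negative parts of a balanced system over two models. Recall $L_r(d)$ from \eqref{Lr}.

\begin{theorem}\label{lower}
Fix $r\ge2$ and $\eta\in(0,1/2)$. There is $c>0$ such that, for all sufficiently large $d$, there are $A^+,A^-\in\mathcal A_d$ on the same DAG with the following properties.
\begin{enumerate}
\item[(a)] $b^+_{11}\le\eta$ and $b^-_{11}\ge1-\eta$. Moreover, $b^\pm_{ii}\ge\eta/(4d)$ for all $i$.
\item[(b)] $\Delta_r(A^+,A^-)\le\exp\{-cL_r(d)\}$.
\item[(c)] For Fr\'echet innovations and $|S|\le r$, the laws of $\bs X^+_S$ and $\bs X^-_S$ have total variation distance at most $\exp\{-cL_r(d)\}$.
\end{enumerate}
In particular, $\kappa_r(d)\ge\exp\{c_rL_r(d)\}$ for some $c_r>0$ and all large $d$.
\end{theorem}

\begin{proof}
(i) \emph{The DAG.} Let $\theta=\eta/2$, $x=2cL_r(d)$ and $\varepsilon=e^{-x}$. For large $d$ we have $\log x\le2\log\log d$, and so $\psi_r(x)^r\le2(2c)^{r-1}(\log d)^r$. If $c$ is small enough, Proposition~\ref{bal} gives an $r$-balanced system with at most $d-2$ nodes, $\|\delta\|\le1+\theta$ and $\|\nu\|\le\varepsilon$. Adding isolated nodes of weight zero preserves these properties. We may thus assume that its nodes are $2,\dots,d-1$, with parents labelled higher than children. Write $\delta_k^\pm=\max(\pm\delta_k,0)$. Since $\sum_k\delta_k\ge1-\varepsilon$,
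\begin{equation}\label{neg}
\sum_{k=2}^{d-1}\delta_k^-\le(\theta+\varepsilon)/2 .
\end{equation}

Add node $1$ as a child of all these nodes, put $\delta_1=-1$, and replace every $U\in\supp\nu$ by $U\cup\{1\}$. On $W=\{1,\dots,d-1\}$ the new moments satisfy
\begin{equation}\label{null}
m(T)=0\qquad\text{for all }T\subseteq W\text{ with }|T|\le r.
\end{equation}
Indeed, $m(T)=1-1$ if $T\subseteq\{1\}$, and otherwise $m(T)$ is the old moment of $T\setminus\{1\}$. Finally, add node $d$ as a parent of all nodes in $W$.

(ii) \emph{The coefficients.} Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$, each increased by a point mass of weight $\varepsilon$ at $W$. Then $\nu^+-\nu^-=\nu$ and $\|\nu^\pm\|\le2\varepsilon$. For $i\in W$ define
\[
\mu_i^\pm=\delta_i^\pm+\frac\theta d,\qquad h_i^\pm=\sum_{U\ni i}\nu^\pm(U),\qquad u_i=\sum_{k\in\An(i)\cap W}\mu_k^\pm+h_i^\pm .
\]
By \eqref{null} with $T=\{i\}$, the number $u_i$ does not depend on the sign. Choose the positive weights
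\[
c_{ii}^2=\mu_i^\pm/u_i,\qquad c_{ij}^2=u_j/u_i\quad(j\in\pa(i)\cap W),\qquad c_{id}^2=h_i^\pm/u_i,\qquad c_{dd}=1.
\]
Products telescope along paths within $W$. A path from $d$ to $i$ with first edge $d\to j$ has squared weight $h_j^\pm/u_i$, and $h_j^\pm\le h_i^\pm$ because $\nu^\pm$ is carried by closed sets. The non-zero squared ML coefficients are therefore
\[
b^\pm_{ik}=\mu_k^\pm/u_i\quad(k\in\An(i)\cap W),\qquad b^\pm_{id}=h_i^\pm/u_i,\qquad b^\pm_{dd}=1 .
\]
All rows sum to one, so $A^\pm\in\mathcal A_d$.

We have $\theta/d\le u_i\le u_1$. Computing $u_1$ with the minus sign and using \eqref{neg}, we find for large $d$ that
\[
1\le u_1\le1+(\theta+\varepsilon)/2+\theta+2\varepsilon\le1+\eta .
\]
Since $\mu_1^+=\theta/d$, $\mu_1^-\ge1$ and $\mu_i^\pm\ge\theta/d$, this proves (a). We also record that
\[
b_{id}^\pm\le\xi:=2\varepsilon d/\theta,\qquad i\in W.
\]

(iii) \emph{Two vectors with equal margins.} Take further independent Fr\'echet innovations $Z_U$, indexed by the closed subsets of $W$. Put $Y_d^\pm=Z_d$ and, for $i\in W$,
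\[
R_i^\pm=\bigvee_{k\in W}a_{ik}^\pm Z_k,\qquad Y_i^\pm=R_i^\pm\vee\bigvee_{U\ni i}\big(\nu^\pm(U)/u_i\big)^{1/2}Z_U .
\]
For comparison, $X_i^\pm=R_i^\pm\vee a_{id}^\pm Z_d$.

Let $\bs x\in[0,1]^d$ be supported in $S$, where $|S|\le r$, and put $\varphi(U)=\bigvee_{i\in U}x_i/u_i$ for $U\subseteq W$. The squared scaling of $\bigvee_i\sqrt{x_i}Y_i^\pm$ is
\begin{equation}\label{ellY}
\ell^\pm(\bs x)=x_d+\sum_{k\in W}\mu_k^\pm\varphi(\De(k))+\sum_U\nu^\pm(U)\varphi(U).
\end{equation}
As $\varphi(U)$ depends only on $U\cap S$, inclusion--exclusion gives numbers $\beta_T$ with $\varphi(U)=\sum_{T\subseteq S\cap W}\beta_T\one\{T\subseteq U\}$. By \eqref{null},
\[
\ell^+(\bs x)-\ell^-(\bs x)=\sum_T\beta_Tm(T)=0.
\]
For Fr\'echet innovations, homogeneity and \eqref{law} show that $\bs Y_S^+$ and $\bs Y_S^-$ have the same law.

(iv) \emph{Comparison.} Both $\ell^\pm(\bs x)$ and $\ell_{A^\pm}(\bs x)$ exceed the sum of the first two terms in \eqref{ellY} by an amount between $0$ and $\sum_{i\in S\cap W}b^\pm_{id}\le r\xi$. Hence $\Delta_r(A^+,A^-)\le2r\xi$.

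Now let the innovations be Fr\'echet. Then $R_i^\pm$ is Fr\'echet with squared scaling $1-b_{id}^\pm$. The additional term in $X_i^\pm$, and likewise that in $Y_i^\pm$, is independent of $R_i^\pm$ and Fr\'echet with squared scaling $b_{id}^\pm$. It exceeds $R_i^\pm$ with probability $b_{id}^\pm$. Thus $\PP(\bs X_S^\pm\ne\bs Y_S^\pm)\le2r\xi$, and by (iii) the distance in (c) is at most $4r\xi$.

Since $x/\log d\to\infty$, we have $4r\xi\le e^{-x/2}$ for large $d$, which proves (b) and (c). The last assertion follows from (a) and (b) with $\eta=1/4$.
\end{proof}

Theorems~\ref{upper} and~\ref{lower} together prove \eqref{main}.

\begin{remark}
The instability of the scalings is not caused by very weak edges. Node $d$ serves only to make the standardization exact. If we delete it and standardize again, every non-zero squared coefficient is at least $\eta/(4d)$. Each remaining row changes by at most $2\xi$ in the norm $\|\cdot\|$. Hence the two new models satisfy $\Delta_r\le6r\xi$, while $b_{11}^\pm$ moves by at most $\xi$.
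\end{remark}

\begin{remark}\label{hidden}
Let the innovations be Fr\'echet. The vectors $\bs Y^\pm$ differ from recursive ML vectors only through hidden innovations, which account for a superpolynomially small share, at most $\xi$, of each squared scaling. Their $r$-dimensional margins agree exactly. So an estimator of $b_{11}$ whose large-sample limit depends only on these margins has asymptotic error at least $1/2-\eta$ for one of the two vectors, even with complete observations. Formula \eqref{KKf}, applied to $\bs Y^\pm$, has error at most $2d\xi$, by the comparison in step (iv) with $S=[d]$.
\end{remark}

\section{Estimation From Incomplete Observations}

Let $\bs X_1,\dots,\bs X_n$ be independent copies of a recursive ML vector with Fr\'echet innovations and $A\in\mathcal A_d$. From each copy at most $r$ components are recorded. They may be selected at random and in the light of all earlier records. Let $n_r(d)$ be the smallest $n$ for which some such design and some estimator satisfy
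\[
\PP\big(|\hat b_{11}-b_{11}|\le1/4\big)\ge2/3\qquad\text{for all }A\in\mathcal A_d .
\]

\begin{theorem}\label{sample}
There is an absolute constant $C$ such that the following holds.
\begin{enumerate}
\item[(a)] For complete observations, $n_d(d)\le Cd^2$.
\item[(b)] For every fixed $r\ge2$ there is $c_r>0$ such that, for all large $d$,
\[
\exp\{c_rL_r(d)\}\le n_r(d)\le\exp\{C\log^2d\}.
\]
The lower bound remains valid if the DAG is known.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{law}, $M_{\bs x}^{-2}$ is exponential with rate $\ell=\ell_A(\bs x)$. Let $\hat\ell$ be the reciprocal of the mean of $m$ independent copies; this is the maximum likelihood estimator used in the simulations of \citet{KK}. The ratio $\ell/\hat\ell$ has mean $1$ and variance $1/m$, so Chebyshev's inequality gives
\begin{equation}\label{cheb}
\PP(|\hat\ell-\ell|>\varepsilon)\le\frac{4\ell^2}{m\varepsilon^2},\qquad0<\varepsilon\le\ell .
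\end{equation}

(a) Apply \eqref{cheb} with $\varepsilon=1/8$ to the two terms in \eqref{KKf}, both of which lie in $[1,d]$.

(b) For the upper bound let $J=\lceil144\,d^{5+3\log d}\rceil$, and record each pair of components $m=96d^2J^3$ times. Estimate $\ell_A(\bs e_i+t\bs e_j)\in[1,2]$ for all $i\ne j$ and $t\in\{0,1/J,\dots,1\}$. These are at most $2d^2J$ values. By \eqref{cheb}, all errors are at most $1/J$ with probability at least $2/3$. On this event some $A'\in\mathcal A_d$ fits all estimates to within $1/J$, and we return $b'_{11}$ for such an $A'$. The functions $\ell_A$ and $\ell_{A'}$ are homogeneous, and they are $1$-Lipschitz in each coordinate. Hence $\Delta_2(A,A')\le4/J$, and Theorem~\ref{upper} gives $|b'_{11}-b_{11}|\le1/4$. The number of observations is at most $d^2m=\exp\{O(\log^2d)\}$.

For the lower bound take $A^\pm$ from Theorem~\ref{lower} with $\eta=1/5$, and couple the two experiments one record at a time. As long as the records agree, the design selects the same set. By Theorem~\ref{lower}(c), the next records can then be coupled so that they differ with probability at most $e^{-cL_r(d)}$. The laws of the entire data are therefore within total variation distance $ne^{-cL_r(d)}$. Since $b_{11}^--b_{11}^+>1/2$, the events $\{|\hat b_{11}-b_{11}^\pm|\le1/4\}$ are disjoint. This forces $ne^{-cL_r(d)}\ge1/3$.
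\end{proof}

\section{Conclusions}

The high-dimensional maxima of \citet{KK} are not needed to identify the ML coefficient matrix, but they are needed for its stability. With any fixed number of components, the condition number rises from at most $4$ to a superpolynomial, though still quasi-polynomial, function of $d$. For Fr\'echet innovations, the sample size needed when only that many components are recorded at a time obeys bounds of the same form.

All these statements concern the worst case over DAGs, and they do not make a causal order hard to find. The lower bound in Theorem~\ref{sample} does not apply to pairwise statistics computed from one complete sample; for those, Remark~\ref{hidden} gives a statement about robustness only. For $r=2$, a factor of order $\log\log d$ separates the exponents in \eqref{main}. For $r\ge3$ we do not know whether the power $r/(r-1)$ of $\log d$ in the lower bound is sharp. It also remains open how fast $r$ must grow with $d$ for the condition number to become polynomial.

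\end{document}
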